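# Minimax Rates and a Sharp Central Limit Threshold for Bilevel Optimisation with Many Tasks in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bilevel problems in which $N$ tasks, each with its own inner problem, share one outer variable. The inner gradient and the hypergradient of each task are observed for a time $T$ in Brownian noise of known variance. Both levels are strongly convex, and the outer and inner objectives have bounded derivatives from order two up to orders $s+1$ and $s+2$. We show that the minimax error in the outer variable is of order $(NT)^{-1/2}+[T\log(e+N/T^{s-1})]^{-s/2}$. At the usual level of smoothness, $s=1$, having $N$ tasks thus reduces the error by a factor of only $\sqrt{\log N}$. We also show that a central limit theorem at rate $\sqrt{NT}$, uniform over the class, is attainable if and only if $N=o(T^{s-1})$.

## 1 Introduction

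Many bilevel optimisation problems have one inner problem for each task or client. Examples arise in meta-learning (Rajeswaran et al., 2019) and federated learning (Li et al., 2023). Such problems can be written as

$$
\min_{x\in\mathbb R^d}\Phi(x)=\frac1N\sum_{i=1}^N f_i(x,y_i^*(x))\quad\text{subject to}\quad y_i^*(x)=\operatorname*{arg\,min}_{y\in\mathbb R^p}g_i(x,y).\tag{1}
$$

Sharrock (2022) studies two-timescale stochastic approximation (TTSA) for bilevel problems whose gradients are observed continuously in Brownian noise, building on Hong et al. (2020) and Mokkadem & Pelletier (2006). The main result there is a central limit theorem (CLT), and the first application is meta-learning from $N$ diffusion processes. For (1) with independent noise across tasks, the limiting covariance of the outer iterate is of order $1/N$. The theorem concerns a fixed problem as $T\to\infty$, however, while the number of tasks is often large. We ask how far the gain of $\sqrt N$, and the CLT itself, can be extended by any algorithm.

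Related work on stochastic approximation leaves this open. Li et al. (2023) note that their method loses its linear speed-up when each client has its own inner problem. Sarkar & Aggarwal (2026) and Lamouri et al. (2026) quantify the bias of the nonlinear TTSA recursion, which does not limit other algorithms. Recent oracle lower bounds, such as those of Pan & Yang (2026), count the total number of queries for a non-convex outer objective.

In statistics, the $y_i^*$ are incidental parameters (Neyman & Scott, 1948). The closest results concern a *known* functional of a high-dimensional mean (Lepski et al., 1999; Koltchinskii & Zhilova, 2021; Zhou et al., 2021). In particular, Cai & Low (2011) found the rate $(\log N)^{-1/2}$ for the average absolute value of $N$ Gaussian means. Collier & Comminges (2019) treat general additive functionals through polynomial approximation of degree about $\log N$. In (1), the functions being averaged are unknown, and they are evaluated at the roots of other unknown, nonlinear functions.

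In this article, we determine the minimax rate for (1) for all $N,T\ge1$, assuming strong convexity at both levels and smoothness of integer order $s$. The rate depends on $\log(N/T^{s-1})$ rather than $\log N$. This comes from a construction in which the outer objectives oscillate with phases that must themselves be learnt. We then show that a uniform CLT at rate $\sqrt{NT}$ is attainable exactly when $N=o(T^{s-1})$. For scalar inner variables, we find the best constant beyond this threshold. Finally, we show that a logarithmic lower bound holds in Sharrock's meta-learning problem, even when the complete trajectories are available.

## 2 Bilevel Optimisation with Many Tasks in Continuous Time

### 2.1 The Observation Model

As in Ghadimi & Wang (2018) and Sharrock (2022), the observed fields are

$$
F_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i,\qquad G_i=\nabla_yg_i .
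$$

Under our assumptions, $G_i(x,\cdot)$ is a diffeomorphism of $\mathbb R^p$. We define $\tilde F_i$ by $\tilde F_i(x,G_i(x,y))=F_i(x,y)$, so that $\nabla\Phi(x)=N^{-1}\sum_i\tilde F_i(x,0)$. For $0\le t\le T$ and each $i$, we observe

$$
\begin{aligned}
\mathrm dh_t^{(1,i)}&=F_i(x^i_t,y^i_t)\,\mathrm dt+\sigma_1\,\mathrm dw_t^{(1,i)},\\
\mathrm dh_t^{(2,i)}&=G_i(x^i_t,y^i_t)\,\mathrm dt+\sigma_2\,\mathrm dw_t^{(2,i)},
\end{aligned}\tag{2}
$$

where $\sigma_1,\sigma_2>0$ and the $w^{(j,i)}$ are independent standard Brownian motions.

An *algorithm* chooses the query points $(x_t^i,y_t^i)$ as progressively measurable functionals of all the observations and an independent random seed. It returns $\hat x$ at time $T$. We require that the queries are bounded along each continuous observation path, and that (2) has a weak solution. Its law is then unique by Girsanov's theorem. The algorithm may know $N$, $T$, $\sigma_1$, $\sigma_2$ and the constants in our assumptions. TTSA, with or without averaging, is one example.

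### 2.2 The Algorithm

Our upper bounds rest on an estimator of $F_i(x,y_i^*(x))$ with very small bias. Fix $i$ and $x$, and drop them from the notation. We use two elementary operations.

- A *reading* of length $t$ holds the query at $y$. It returns $F(y)+\sigma_1\xi_1/\sqrt t$ and $G(y)+\sigma_2\xi_2/\sqrt t$, where $\xi_1,\xi_2$ are fresh independent standard Gaussian vectors.
- A *pilot* of length $t$ runs $\mathrm dy_v=-\mathrm dh_v^{(2)}/[\mu_g(v+\delta)]$ from the origin and returns $y_t$. Here $\delta=\mu_g\sqrt t/[M(\sqrt N+\|x\|)]$, with $\mu_g$ and $M$ as in Assumption 3.1.

Write $\mathcal FK(\zeta)=\int e^{-\mathrm i\langle\zeta,u\rangle}K(u)\,\mathrm du$. A *kernel* is a real Schwartz function $K$ on $\mathbb R^p$ such that $\mathcal FK$ is supported in the closed unit ball and $\mathcal FK(\zeta)=1+O(\|\zeta\|^s)$. With $K_\omega(u)=\omega^pK(\omega u)$, a change of variables gives

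$$
\int F(y)K_\omega(G(y))\det\nabla G(y)\,\mathrm dy=\int\tilde F(u)K_\omega(u)\,\mathrm du=F(y^*)+O(\omega^{-s}).
$$

This is the device behind the Kac–Rice formula (Kac, 1943). The left side does not involve the unknown root, and we estimate its factors separately.

Given $t>0$, $\Omega\ge1$ and $\kappa\in(0,1]$, put $\omega=\Omega\sqrt t/\sigma_2$ and $\tau=(\omega\Omega)^{-1}$. Define the deconvolution kernel $K^\sharp$ (Stefanski & Carroll, 1990) by

$$
\mathcal FK^\sharp(\zeta)=\mathcal FK(\zeta/\omega)\exp\big(\sigma_2^2\|\zeta\|^2/(2t)\big).
$$

Choose $a_0,\dots,a_s$ such that $\sum_ja_jP(j)=P'(0)$ for all polynomials $P$ of degree at most $s$. Let $A(y)$ be the matrix with columns $\tau^{-1}\sum_ja_jG(y+j\tau e_l)$, $1\le l\le p$. A *signed sample* $(Y,W)$ is generated in time $(1+2\kappa)t$ as follows.

1. Run a pilot of length $\kappa t$, with output $\bar y$. Draw $Z$ from the density $q(z)\propto(1+\|z\|)^{-p-1}$, and set $Y=\bar y+Z/\sqrt t$.
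2. Take a reading $\hat G$ of $G(Y)$ of length $t$.
3. Form an estimate $\hat A$ of $A(Y)$ from $p(s+1)$ separate readings, which share a time $\kappa t$ equally.
4. Set $W=K^\sharp(\hat G)\det\hat A\,/\,[t^{p/2}q(Z)]$.

Let $b$ be a reading of $F$ at the output of a separate pilot, and let $\hat F$ be a reading of $F(Y)$. Our estimator is

$$
\hat D=b+W(\hat F-b).\tag{3}
$$

We average (3) over the tasks and use the result for gradient descent in $x$.

### 2.3 Applications

#### 2.3.1 Meta-Learning for Diffusion Processes

In Sharrock (2022, Section 2.2.1), each task is an ergodic diffusion whose drift is fitted by a parametric model. If $\mathcal L_i$ is the negative asymptotic log-likelihood, then $f_i(x,y)=\mathcal L_i(y)$ and $g_i(x,y)=\mathcal L_i(y)+\frac\lambda2\|y-x\|^2$. We will use the planar processes

$$
\mathrm dz_t^i=[-z_t^i+(m_i,0)]\,\mathrm dt+\mathrm dv^i_t,\qquad z_0^i=0,\tag{4}
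$$

where the $m_i\in\mathbb R$ are unknown and the $v^i$ are independent Brownian motions. We take $\lambda=1$ and fit the drift $-z+(\theta,\Psi(\theta))$, where $\Psi$ is known. Up to a constant, $\mathcal L_i(\theta)=\frac12(\theta-m_i)^2+\frac12\Psi(\theta)^2$.

#### 2.3.2 Federated Optimisation with Local Inner Problems

Suppose that $N$ clients each make $T$ evaluations of $(F_i,G_i)$ in independent Gaussian noise. This is the special case of (2) in which the queries are constant on unit intervals. Our lower bounds therefore apply to it, with no restriction on communication.

## 3 Main Results

We fix integers $d,p,s\ge1$ and positive constants $\sigma_1,\sigma_2,\mu_f,\mu_g,L,M$. We take $M$ sufficiently large in terms of the others. Unless stated otherwise, $c$ and $C$ are positive constants depending only on these quantities. Throughout,

$$
\Lambda=N/T^{s-1}.
$$

### 3.1 Convergence Rate

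**Assumption 3.1.** Each $g_i$ is of class $C^{s+2}$, and: (i) $\nabla_{yy}^2g_i\succcurlyeq\mu_gI$, (ii) $\|\nabla^kg_i\|\le M$ for $2\le k\le s+2$, (iii) $N^{-1}\sum_i\|\nabla_yg_i(0,0)\|^2\le M^2$.

**Assumption 3.2.** Each $f_i$ is of class $C^{s+1}$, and: (i) $\|\nabla^kf_i\|\le M$ for $2\le k\le s+1$, (ii) $\|\nabla_yf_i\|\le M$ and $\|\nabla_xf_i(0,0)\|\le M$, (iii) $\Phi$ is $\mu_f$-strongly convex, (iv) $\|\nabla_u^s\tilde F_i(x,u)\|\le L$.

The case $s=1$ is the level of smoothness in Assumptions 3.2 and 3.3 of Sharrock (2022). The other conditions already imply a bound of the form (iv), whose purpose is to name the constant in Theorem 3.5.

Let $\mathcal P_N$ be the class of problems satisfying both assumptions, and let $x^*$ denote the minimiser of $\Phi$. The minimax error is

$$
\mathcal R(N,T)=\inf_{\text{algorithms}}\ \sup_{\mathcal P_N}\ \mathbb E\|\hat x-x^*\|.
$$

**Theorem 3.3.** *For all $N\ge1$ and $T\ge1$, we have $c\,r_{N,T}\le\mathcal R(N,T)\le C\,r_{N,T}$, where*

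$$
r_{N,T}=\frac1{\sqrt{NT}}+\frac1{[T\log(e+\Lambda)]^{s/2}} .
$$

*Proof.* See Appendices A.2 and B.2. ∎

With outer learning rate of order $T^{-\eta_1}$, $\eta_1\in(\frac12,1)$, the CLT in Sharrock (2022, Theorem 3.9) has scale $(NT^{\eta_1})^{-1/2}$. By Theorem 3.3, some algorithm attains this accuracy uniformly as $T\to\infty$ if and only if $N=O(T^{s-\eta_1}\log^sT)$. For $s=1$, this is fewer than $\sqrt T$ tasks.

### 3.2 Central Limit Theorem

Let $H=\nabla^2\Phi(x^*)$ and $B_i(x)=\nabla_u\tilde F_i(x,0)$, and define

$$
\Gamma(x)=\sigma_1^2I+\frac{\sigma_2^2}N\sum_{i=1}^NB_i(x)B_i(x)^\top,\qquad\Sigma=H^{-1}\Gamma(x^*)H^{-1}.
$$

The matrix $\Gamma(x^*)/N$ is the effective noise covariance in Sharrock's CLT. The matrix $\Sigma/N$ is the efficient covariance which Mokkadem & Pelletier (2006) obtain for a fixed problem by averaging.

**Theorem 3.4.** *Let $T\to\infty$ along a sequence, and let $N$ depend on $T$.*

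*(i) If $\Lambda\to0$, there are algorithms such that, for every sequence of problems in $\mathcal P_N$,*

$$
\sqrt{NT}\;\Sigma^{-1/2}(\hat x-x^*)\xrightarrow{\ \mathcal D\ }\mathcal N(0,I).\tag{5}
$$

*(ii) If $\limsup\Lambda>0$, there are no such algorithms. This remains true if $\Sigma$ is replaced by any uniformly bounded positive definite matrices depending on the problem and on $T$.*

*Proof.* See Appendices A.3 and B.2. ∎

Part (ii) concerns uniform convergence, so it does not conflict with a CLT for a fixed problem.

### 3.3 Beyond the Threshold

The Favard constants (Favard, 1937) are

$$
\mathcal K_s=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(s+1)}}{(2j+1)^{s+1}},\qquad\text{so that}\quad\mathcal K_1=\frac\pi2,\quad\mathcal K_2=\frac{\pi^2}8 .
$$

**Theorem 3.5.** *Let $p=1$. Along any sequence with $T\ge1$ and $\Lambda\to\infty$,*

$$
\limsup\ (T\log\Lambda)^{s/2}\,\mathcal R(N,T)\le\frac{\mathcal K_sL\sigma_2^s}{\mu_f}.
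$$

*This is the best constant which does not depend on $M$. For each $\delta>0$, the corresponding lower limit is at least $(1-\delta)\mathcal K_sL\sigma_2^s/\mu_f$ once $M$ is large enough in terms of $\delta$ and the other fixed constants.*

*Proof.* See Appendices A.4 and B.2. ∎

For $s=1$, this includes a fixed horizon with $N\to\infty$. Our last result is a lower bound for a separate model, in which the losses grow quadratically and the estimator sees the underlying data.

**Proposition 3.6.** *There are absolute constants $c,C,N_0>0$ with the following property. Let $T\ge1$, and let $N\ge N_0$ be even. There is a function $\Psi$, depending on $(N,T)$ and bounded by $C$ together with its first three derivatives, for which the following holds in model (4). For every estimator $\hat x$ based on $(z_t^i)_{t\le T,\,i\le N}$, there are $m_1,\dots,m_N$ with $N^{-1}\sum_im_i^2\le5$ such that*

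$$
\mathbb P\Big(\operatorname{dist}\big(\hat x,\{\Phi'=0\}\big)\ge c\,(T\log N)^{-1/2}\Big)\ge\tfrac13 .
$$

*Proof.* See Appendix B.3. ∎

## 4 Discussion

A single task locates its inner solution only to within about $T^{-1/2}$. Pooling the tasks recovers the average effect of finer features of the hypergradient, but resolving a scale $\Omega$ times finer multiplies the variance by about $e^{\Omega^2}$. The available budget for this is $N/T^{s-1}$, which explains both the threshold and the logarithm.

Our algorithms use continuous time in three ways. Readings may be arbitrarily short, their errors are exactly Gaussian, and the pilot's learning rate has no stability limit. They also need the observations of each task separately. Those in Theorems 3.3 and 3.4 use a common outer query for all tasks, while the one in Theorem 3.5 does not.

We have assumed a common horizon, known constant noise levels, and global strong convexity. Two natural extensions are the sharp constant for $p\ge2$, and observations driven by an ergodic Markov process, as proposed in Sharrock (2022, Section 4). In the latter case the noise law is unknown, so exact deconvolution is unavailable.

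## A Upper Bounds

By the chain rule, the derivatives of $F_i$ and $\tilde F_i$ of orders $1,\dots,s$ are bounded by $C$. So are the derivatives of orders $1,\dots,s+1$ of $G_i$ and of its inverse in $y$. Strong convexity gives $\|y_i^*(x)\|\le(\|G_i(0,0)\|+M\|x\|)/\mu_g$. Hence

$$
\|y_i^*(x)\|\le M(\sqrt N+\|x\|)/\mu_g,\qquad\|x^*\|\le\|\nabla\Phi(0)\|/\mu_f\le C .
$$

Every operation below uses a new time interval and new randomisation. The tasks run in parallel.

### A.1 A Single Task

**Lemma A.1.** *A pilot of length $t$ satisfies $\mathbb E\|y_t-y^*\|^k\le C_kt^{-k/2}$ for all $k\ge0$ and $t>0$.*

*Proof.* The process $\Xi_v=(v+\delta)(y_v-y^*)$ satisfies $\|\Xi_0\|\le\sqrt t$ and

$$
\mathrm d\Xi_v=\big[y_v-y^*-G(y_v)/\mu_g\big]\mathrm dv-(\sigma_2/\mu_g)\,\mathrm dw_v^{(2)}.
$$

By strong convexity, the drift has non-positive inner product with $\Xi_v$. For even $k\ge2$, Itô's formula gives $\mathbb E\|\Xi_v\|^k\le t^{k/2}+C_k\int_0^v\mathbb E\|\Xi_u\|^{k-2}\mathrm du$. By induction, $\mathbb E\|\Xi_v\|^k\le C_kt^{k/2}$ for $v\le t$. Take $v=t$ and divide by $(t+\delta)^k$. Other values of $k$ follow from Jensen's inequality. ∎

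For $J\in C^s(\mathbb R^p;\mathbb R^d)$, write $[J]=\max_{1\le k\le s}\sup\|\nabla^kJ\|$ and $I_\omega J=\int J(G^{-1}(u))K_\omega(u)\,\mathrm du$.

**Lemma A.2.** *For $0\le k\le2s$ and $[J]<\infty$, a signed sample satisfies*

$$
\mathbb E\big[W^2\|Y-y^*\|^k\big]\le C\,\Omega^Ce^{\Omega^2}t^{-k/2},\tag{6}
$$

$$
\big\|\mathbb E[WJ(Y)]-I_\omega J\big\|\le C(\omega\Omega)^{-s}\big(\|J(y^*)\|+[J]/\omega\big),\tag{7}
$$

$$
\|I_\omega J-J(y^*)\|\le C[J]\,\omega^{-s}.\tag{8}
$$

*The constants may also depend on $K$ and $\kappa$.*

*Proof.* Since $\sum_ja_j=0$ and $G$ is Lipschitz, $\|A\|\le C$. Taylor's theorem gives $\|A-\nabla G\|\le C\tau^s$. As $\det\nabla G\ge\mu_g^p$, it follows that

$$
|\det A/\det\nabla G-1|\le C\tau^s.\tag{9}
$$

Condition on $\bar y$ and $Y$. Then $\hat G$ and the columns of $\hat A$ are independent, and the entries of $\hat A$ have variance at most $C/(t\tau^2)\le C\Omega^4$. By multilinearity, $\det\hat A$ has mean $\det A(Y)$ and second moment at most $C\Omega^{4p}$. By Fourier inversion, $K^\sharp(\hat G)$ has mean $K_\omega(G(Y))$.

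The function $\mathcal FK(\zeta)e^{\Omega^2\|\zeta\|^2/2}$ is supported in the unit ball, and its derivatives up to order $n$ are bounded by $C_n\Omega^{2n}e^{\Omega^2/2}$. Integration by parts therefore gives

$$
|K^\sharp(u)|\le C_n\Omega^{2n+p}e^{\Omega^2/2}\,t^{p/2}(1+\sqrt t\|u\|)^{-n}.
$$

Write $\hat G=G(Y)+\sigma_2\xi/\sqrt t$. Since $\|G(Y)\|\ge\mu_g\|Y-y^*\|$,

$$
(1+\sqrt t\|\hat G\|)^{-1}\le C(1+\|\xi\|)(1+\sqrt t\|Y-y^*\|)^{-1}.
$$

Put $z_0=\sqrt t(\bar y-y^*)$, and fix $n$ large. Then

$$
\begin{aligned}
t^{k/2}\,\mathbb E\big[W^2\|Y-y^*\|^k\mid\bar y\big]&\le C\Omega^Ce^{\Omega^2}\int(1+\|z+z_0\|)^{k-2n}(1+\|z\|)^{p+1}\mathrm dz\\
&\le C\Omega^Ce^{\Omega^2}(1+\|z_0\|)^{p+1}.
\end{aligned}
$$

Lemma A.1 now gives (6).

The denominator of $W$ is the conditional density of $Y$ given $\bar y$, so

$$
\mathbb E[WJ(Y)]=\int J(y)K_\omega(G(y))\det A(y)\,\mathrm dy .
$$

To obtain (7), substitute $u=G(y)$, and use (9) and $\|J(G^{-1}(u))\|\le\|J(y^*)\|+C[J]\|u\|$. Finally, $K$ has integral one and vanishing moments of orders $1,\dots,s-1$. Taylor expansion of $J\circ G^{-1}$ at zero gives (8). ∎

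### A.2 Upper Bound in Theorem 3.3

Compute (3) with $\kappa=1$, giving the additional pilot and the two readings of $F$ length $t$ each. This takes time $6t$. By Lemma A.1, $\mathbb E\|b-F(y^*)\|^2\le C/t$. The pair $(Y,W)$ is independent of $b$, so Lemma A.2 with $J=F-b$ gives

$$
\|\mathbb E\hat D-F(y^*)\|\le C(1+t^{-1/2})(\Omega^2t)^{-s/2},\qquad\mathbb E\|\hat D-F(y^*)\|^2\le C\Omega^Ce^{\Omega^2}/t .
$$

Averaging over the independent tasks divides the variance bound by $N$. Choose $\Omega^2=\max\{1,\frac12\log\Lambda\}$. If $\Lambda\ge e^2$, then

$$
\Omega^Ce^{\Omega^2}/(NT)=T^{-s}\Omega^C\Lambda^{-1/2}\le C(\Omega^2T)^{-s}.
$$

Otherwise the left side is $e/(NT)$. Thus, for each $\theta\in(0,1]$, time $\theta T$ suffices to estimate $\nabla\Phi(x)$ with $L^2$ error at most $C\theta^{-(s+1)/2}r_{N,T}$, uniformly in $x$.

Let $L_\Phi\ge2\mu_f$ be a known Lipschitz constant for $\nabla\Phi$. The map $x\mapsto x-\nabla\Phi(x)/L_\Phi$ contracts by the factor $\alpha=1-\mu_f/L_\Phi$. Choose $\vartheta\in(0,1)$ with $\alpha\vartheta^{-(s+1)/2}<1$. Take $n$ steps from the origin using estimated gradients. Allot time $\theta(1-\vartheta)\vartheta^kT$ to the step which has $k$ steps after it. The last iterate $\bar x$ has $L^2$ error at most

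$$
\alpha^n\|x^*\|+C\theta^{-(s+1)/2}r_{N,T}\sum_{k\ge0}\big(\alpha\vartheta^{-(s+1)/2}\big)^k.
$$

For large enough $n$ we obtain, in time at most $\theta T$,

$$
\big(\mathbb E\|\bar x-x^*\|^2\big)^{1/2}\le C\theta^{-(s+1)/2}r_{N,T}.\tag{10}
$$

Taking $\theta=1$ proves the upper bound. ∎

### A.3 Proof of Theorem 3.4(i)

The condition $\Lambda\to0$ forces $s\ge2$. Put $\epsilon=1/\log(1/\Lambda)$ and $t=\epsilon T$. Since $T^{1-s}\le\Lambda$,

$$
\epsilon\to0,\qquad\epsilon^{-k}\Lambda\to0,\qquad\epsilon^{-k}/T\to0\quad\text{for every }k.\tag{11}
$$

All bounds below are uniform over $\mathcal P_N$. Pilots and readings have length $t$ unless stated otherwise.

*Step 1: preliminary estimates.* By (10), time $t$ yields $\bar x$ with $\|\bar x-x^*\|=O_{\mathbb P}(\epsilon^{-(s+1)/2}(NT)^{-1/2})$.

The task average of $b$ estimates $\nabla\Phi$ at any point with $L^2$ error $Ct^{-1/2}$. Also, $\nabla^2\Phi$ is Lipschitz. Forward differences at $\bar x$ with step $t^{-1/4}$ therefore give $\hat H=H+O_{\mathbb P}(t^{-1/4})$.

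Now condition on $\bar x$, fix a task, and write $B=B_i(\bar x)=\nabla F(y^*)[\nabla G(y^*)]^{-1}$. Estimate both Jacobians by forward differences with step $t^{-1/4}$ at a pilot output. Project the first estimate onto a known ball containing $\nabla F(y^*)$, and the second onto the symmetric matrices $\succcurlyeq\mu_gI$. The resulting estimate of $B$ satisfies $\|\hat B\|\le C$ and $\mathbb E\|\hat B-B\|^2\le Ct^{-1/2}$.

The function $J=F-\hat BG$ has $[J]\le C$, $J(y^*)=F(y^*)$ and $\nabla J(y^*)=(B-\hat B)\nabla G(y^*)$. Hence

$$
\|J(y)-J(y^*)\|\le C\|\hat B-B\|\,\|y-y^*\|+C\|y-y^*\|^2.\tag{12}
$$

*Step 2: a bias correction with negligible variance.* Let $y_0$ be a new pilot output. Choose $c_0,\dots,c_{s-1}$ such that $\sum_jc_jP(j)=P(\epsilon)-P(0)$ for all polynomials of degree less than $s$. Lagrange's formula gives $|c_j|\le C\epsilon$. Define

$$
J_\epsilon(y)=\sum_{j=0}^{s-1}c_j\,J\big(y_0+j(y-y_0)/\epsilon\big).
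$$

Querying far away with small weights is a higher-order form of the gradient transport of Arnold et al. (2019). We have $J_\epsilon(y_0)=0$ and $[J_\epsilon]\le C\epsilon^{-s}$. Taylor expansion at $y_0$ gives

$$
\|J_\epsilon(y)-J(y)+J(y_0)\|\le C\epsilon^{-s}\|y-y_0\|^s.\tag{13}
$$

Draw a signed sample with parameter $t$ and $\Omega=\kappa=1$. Estimate $J_\epsilon(Y)$ by $\hat J_\epsilon$, using $s$ readings. Its conditional variance is at most $C\epsilon^2/t$. Spend the remaining time $T'=(1-O(\epsilon))T$ on one reading $\hat J$ of $J(y_0)$. Then

$$
\hat J+W\hat J_\epsilon=F(y^*)+\frac{\sigma_1\xi_1-\sigma_2B\xi_2}{\sqrt{T'}}+E,\tag{14}
$$

where

$$
E=J(y_0)-J(y^*)+W\hat J_\epsilon+\sigma_2(B-\hat B)\xi_2/\sqrt{T'}.
$$

The variables $\hat B$, $y_0$ and $(Y,W)$ are independent. Apply (7) and (8) to $J_\epsilon$ conditionally on $(\hat B,y_0)$, and use (13) at $y^*$. With Lemma A.1 and (11), this gives

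$$
\|\mathbb EE\|\le C\epsilon^{-s}t^{-s/2}=C\epsilon^{-3s/2}\sqrt\Lambda\,(NT)^{-1/2}=o\big((NT)^{-1/2}\big).
$$

By (6), (12) and (13),

$$
\mathbb E\|E\|^2\le C\epsilon^2/t+C\epsilon^{-2s}t^{-3/2}=o(1/T).
$$

*Step 3: a Newton step.* Let $\bar D$ be the average of (14) over the tasks. Given $\bar x$, the tasks are independent. Thus

$$
\bar D=\nabla\Phi(\bar x)+(NT')^{-1/2}\,\Gamma(\bar x)^{1/2}\xi+o_{\mathbb P}\big((NT)^{-1/2}\big),
$$

with $\xi$ standard Gaussian. Return $\hat x=\bar x-\hat H^{-1}\bar D$, or $\bar x$ if $\hat H$ is singular, an event of vanishing probability. By Step 1 and (11),

$$
\bar x-x^*-\hat H^{-1}\nabla\Phi(\bar x)=O_{\mathbb P}\big(t^{-1/4}\|\bar x-x^*\|+\|\bar x-x^*\|^2\big)=o_{\mathbb P}\big((NT)^{-1/2}\big).
$$

The map $\Gamma$ is uniformly Lipschitz, and the eigenvalues of $\Gamma$ and $H$ lie in $[c,C]$. Hence $\sqrt{NT}(\hat x-x^*)=-H^{-1}\Gamma(x^*)^{1/2}\xi+o_{\mathbb P}(1)$, which proves (5). ∎

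### A.4 Upper Bound in Theorem 3.5

We use the following classical result (Sz.-Nagy, 1939): *there is a real $P_0\in L^1(\mathbb R)$ such that $\mathcal FP_0(\zeta)=(\mathrm i\zeta)^{-s}$ for $|\zeta|\ge1$ and $\|P_0\|_1=\mathcal K_s$.*

**Lemma A.3.** *For each $\epsilon>0$, there is a kernel on $\mathbb R$ such that*

$$
\Big\|\int v(u)K_\omega(u)\,\mathrm du-v(0)\Big\|\le(\mathcal K_s+\epsilon)\,\omega^{-s}\sup\|v^{(s)}\|
$$

*for all $\omega>0$ and all $v\in C^s(\mathbb R;\mathbb R^d)$ with bounded $s$-th derivative.*

*Proof.* Choose $\phi$ with $\mathcal F\phi\in C_c^\infty(-1,1)$ even, non-negative and equal to one near zero. Define $Q$ by $\mathcal FQ=(1-\mathcal F\phi)(\mathrm i\zeta)^{-s}$. This transform and all its derivatives lie in $L^2$, so $Q$ is integrable against every polynomial.

The function $R=P_0-Q$ is integrable, with spectrum in $[-1,1]$. The functions $R_\delta(u)=R((1-\delta)u)\phi(\delta u)/\phi(0)$ are Schwartz, have spectrum in $[-1,1]$, and tend to $R$ in $L^1$ as $\delta\downarrow0$.

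Put $P=Q+R_\delta$ and $K=\phi-R_\delta^{(s)}$. Then $1-\mathcal FK=(\mathrm i\zeta)^s\mathcal FP$, so $K$ is a kernel, and $v-K*v=P*v^{(s)}$ for compactly supported $v$. A smooth cutoff extends this identity to the stated class, since $P$ and $K$ have finite absolute moments of all orders. Choose $\delta$ with $\|P\|_1\le\mathcal K_s+\epsilon$, and apply the identity at zero to $u\mapsto v(-u/\omega)$. ∎

Put $\varrho=(T\log\Lambda)^{-s/2}$, so that $r_{N,T}\le C\varrho$ eventually. Fix $\epsilon\in(0,\frac1{12})$, the kernel of Lemma A.3, and a large integer $n$. The following algorithm takes time at most $T$.

1. Use (10) with $\theta=\epsilon$ to find $\bar x$ with $\mathbb E\|\bar x-x^*\|^2\le C_\epsilon\varrho^2$. Let $\mathcal X$ be a $(\varrho/n)$-net in the ball of radius $n\varrho$ about $\bar x$, of size at most $Cn^{2d}$.
2. Compute each $b_i$ at $\bar x$, with a pilot and a reading of length $\epsilon T$ each.
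3. For each task, draw $X_i$ uniformly from $\mathcal X$. Draw a signed sample $(Y_i,W_i)$ at $X_i$, with $t=(1-6\epsilon)T$, $\kappa=\epsilon$ and $\Omega^2=(1-\epsilon)\log\Lambda$. Take a reading $\hat F_i$ of $F_i(X_i,Y_i)$ of length $\epsilon T$.
4. Return a minimiser $\hat x$ over $\mathcal X$ of the norm of
$$
\hat D(x)=\frac1N\sum_i\big[b_i+|\mathcal X|\,\mathbf 1\{X_i=x\}\,W_i(\hat F_i-b_i)\big].
$$

Let $D(x)=N^{-1}\sum_i\int\tilde F_i(x,u)K_\omega(u)\,\mathrm du$, and condition on $\bar x$. For $x\in\mathcal X$ we have $\mathbb E\|b_i-\tilde F_i(x,0)\|^2=O(1/T)$, because $\varrho\le T^{-1/2}$ eventually. By (7), the bias of $\hat D(x)$ for $D(x)$ is $O((\omega\Omega)^{-s})=o(\varrho)$. By (6), its variance is $O(T^{-s}\Omega^C\Lambda^{-\epsilon})=o(\varrho^2)$. For fixed $\epsilon$ and $n$, it follows that $\mathbb E\max_{\mathcal X}\|\hat D-D\|=o(\varrho)$, uniformly over $\mathcal P_N$.

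The map $D$ is $C_\epsilon$-Lipschitz, and Lemma A.3 gives

$$
\sup\|D-\nabla\Phi\|\le\Delta:=(\mathcal K_s+\epsilon)L\omega^{-s}\le C\varrho .
$$

Thus $\langle D(x),x-x^*\rangle\ge0$ on the sphere of radius $\Delta/\mu_f$ about $x^*$. By Brouwer's theorem, $D$ has a zero in the corresponding closed ball. Take $n$ so large that $\Delta/\mu_f\le n\varrho/2$. If $\|\bar x-x^*\|\le n\varrho/2$, this zero is within $\varrho/n$ of $\mathcal X$, and so

$$
\mu_f\|\hat x-x^*\|\le\|\nabla\Phi(\hat x)\|\le\Delta+C_\epsilon\varrho/n+2\max_{\mathcal X}\|\hat D-D\|.
$$

Otherwise, $\|\hat x-x^*\|\le3\|\bar x-x^*\|\le6\|\bar x-x^*\|^2/(n\varrho)$. Altogether,

$$
\mathbb E\|\hat x-x^*\|\le\Delta/\mu_f+C_\epsilon\varrho/n+o(\varrho).
$$

Here $\omega^2=(1-\epsilon)(1-6\epsilon)T\log\Lambda/\sigma_2^2$. Divide by $\varrho$ and take the upper limit. Then let $n\to\infty$, and finally $\epsilon\to0$. ∎

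## B Lower Bounds

We compare two priors, as in Lepski et al. (1999) and Cai & Low (2011). Oscillating perturbations are standard in deconvolution (Fan, 1991). Here the oscillation is placed in the outer objective, and its phase is tied to the unknown inner solution. The two priors can then be distinguished only through the dependence between the two channels in (2).

### B.1 The Construction

**Lemma B.1.** *Let $\psi(u)=\sum_{k\in S}\psi_k\cos ku$, where $S$ is a finite set of odd positive integers, $\psi(0)>0$ and $\sup|\psi^{(s)}|\le1$. Let $\epsilon\in(0,\frac12]$, and let $M$ be large enough in terms of $\psi$, $\epsilon$ and the other fixed constants. Suppose that*

$$
T\ge1,\qquad\Omega\ge3,\qquad\omega=\Omega\sqrt T/\sigma_2,\qquad0<a\le L\omega^{-s}.
$$

*Then there are two random problems, indexed by $\pm$, with the following properties.*

*(a) Each lies in $\mathcal P_N$ with probability at least $1-\epsilon/T$.*

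*(b) Their solutions are the deterministic points $\pm\rho e_1$, where $\rho\ge(1-\epsilon)a\psi(0)/\mu_f$.*

*(c) For every algorithm, the total variation distance between the two laws of $\hat x$ satisfies*

$$
4\,\mathrm{TV}^2\le\exp\big(C_{\psi}NTa^2e^{-(1-\epsilon)\Omega^2}\big)-1 .
$$

*Proof. Step 1: the problems.* Let the $m_i$ be independent centred Gaussian variables with variance $(1-\epsilon)\sigma_2^2/(\epsilon T)$. Writing $x_1,y_1$ for first coordinates, set

$$
\begin{aligned}
g_i(x,y)&=\tfrac12\mu_g\|y\|^2-m_iy_1,\\
f_i^\pm(x,y)&=\tfrac12(1+\tfrac\epsilon2)\mu_f\|x\|^2\mp\frac a\nu\sin(\nu x_1)\,\psi\big(\omega(\mu_gy_1-m_i)\big),
\end{aligned}
$$

where $\nu=c_0\omega$. Since $\omega\ge3/\sigma_2$, the numbers $a\omega^j$, $0\le j\le s$, are bounded in terms of $L$, $\sigma_2$ and $s$. We can therefore fix $c_0\in(0,1]$, independently of $N,T,\Omega,a,M$, so that $a\nu\sup|\psi|\le\epsilon\mu_f/2$.

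For $1\le j\le s+1$, the derivatives of order $j$ of the oscillating term are $O(a\omega^{j-1}/c_0)$. They are thus bounded independently of $N,T,\Omega,a,M$. As $\nabla^2_{xy}g_i=0$,

$$
\tilde F_i(x,u)=(1+\tfrac\epsilon2)\mu_fx\mp a\cos(\nu x_1)\psi(\omega u_1)e_1 .
$$

This gives Assumption 3.2(iv). It also shows that $\Phi$ is non-random, that $\mu_fI\preccurlyeq\nabla^2\Phi\preccurlyeq(1+\epsilon)\mu_fI$, and that $\nabla\Phi(0)=\mp a\psi(0)e_1$. The two objectives are exchanged by $x\mapsto-x$, and their minimisers lie on the first axis. This proves (b).

For large $M$, only Assumption 3.1(iii) can fail. By Markov's inequality, it does so with probability at most $\sigma_2^2/(\epsilon TM^2)\le\epsilon/T$. This proves (a).

*Step 2: removing adaptivity.* Put $\bar\psi=(\sum_k\psi_k^2)^{1/2}$ and

$$
\mathbf u(\varphi)=(\cos k\varphi,\sin k\varphi)_{k\in S},\qquad\mathbf c(\varphi)=\bar\psi^{-1}(\psi_k\cos k\varphi,\psi_k\sin k\varphi)_{k\in S}.
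$$

Then $\|\mathbf c\|=1$, $\|\mathbf u\|^2=|S|$ and $\psi(\varphi-\varphi')=\bar\psi\langle\mathbf c(\varphi),\mathbf u(\varphi')\rangle$.

Let $\mathbb Q$ be the law under which the algorithm runs on the problem with $a=0$ and all $m_i=0$. Define the unit vectors

$$
n_t^i=\big(-\cos(\nu x_{t,1}^i)\,\mathbf c(\omega\mu_gy^i_{t,1}),\ \sin(\nu x_{t,1}^i)\big)\in\mathbb R^{2|S|+1}.
$$

Adjoin independent Brownian motions $\tilde w^i$, and define $V_0^i=0$ and

$$
\mathrm dV_t^i=n_t^i\,\mathrm dw_{t,1}^{(1,i)}+\big(I-n_t^i(n_t^i)^\top\big)\mathrm d\tilde w_t^i .
$$

By Lévy's characterisation, the $V^i$, the remaining coordinates of the $w^{(1,i)}$, and the $w^{(2,i)}$ are independent Brownian motions. Moreover, $\mathrm dw_{t,1}^{(1,i)}=\langle n_t^i,\mathrm dV_t^i\rangle$.

For fixed $(m_i)$, change measure so that $V^i$ gains the constant drift $(\pm a\bar\psi\,\mathbf u(\omega m_i)/\sigma_1,0)$, and the first coordinate of $w^{(2,i)}$ gains the drift $-m_i/\sigma_2$. Substitution shows that the observations now solve (2) for $(f_i^\pm,g_i)$.

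Because these drifts are constant, the density with respect to $\mathbb Q$ depends only on terminal values. After rescaling, these are

$$
U_i=m_i+\sigma_2\xi_i/\sqrt T,\qquad\bar V_i=\pm\beta\,\mathbf u(\omega m_i)+\xi_i',\qquad\beta=a\bar\psi\sqrt T/\sigma_1\le C_\psi,
$$

where the $\xi_i,\xi_i'$ are independent and standard Gaussian under the new measure. The same remains true of the densities after averaging over $(m_i)$. Hence TV is at most the distance between the two laws of the i.i.d. sequence $(U_i,\bar V_i)_{i\le N}$.

*Step 3: one task.* The law of $U_i$ is the same for both signs. Given $U_i$, the variable $\omega m_i$ is Gaussian with variance $(1-\epsilon)\Omega^2\ge9/2$. Modulo $2\pi$, it has a density $1+\delta(\varphi)$ with respect to the uniform law. Its Fourier series gives

$$
\sup|\delta|\le2\sum_{k\ge1}e^{-k^2(1-\epsilon)\Omega^2/2}\le3e^{-(1-\epsilon)\Omega^2/2}<\tfrac12 .
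$$

Let $\ell_\pm(v,\varphi)=\exp(\pm\beta\langle v,\mathbf u(\varphi)\rangle-\beta^2|S|/2)$, and let $\mathbb E_\varphi$ denote the uniform average. Relative to the standard Gaussian law, $\bar V_i$ has conditional density $q_\pm=\mathbb E_\varphi[\ell_\pm(1+\delta)]$.

All frequencies are odd, so $\mathbf u(\varphi+\pi)=-\mathbf u(\varphi)$ and $\mathbb E_\varphi\ell_+=\mathbb E_\varphi\ell_-$. Together with Jensen's inequality, this gives

$$
q_+-q_-=\mathbb E_\varphi[(\ell_+-\ell_-)\delta],\qquad q_-\ge\tfrac12e^{-\beta^2|S|/2}.
$$

For each $\varphi$, the Gaussian mean of $(\ell_+-\ell_-)^2$ is $4\sinh(\beta^2|S|)$. The chi-squared divergence for one task therefore satisfies

$$
\chi^2\le72\,e^{\beta^2|S|/2}\sinh(\beta^2|S|)\,e^{-(1-\epsilon)\Omega^2}\le C_\psi Ta^2e^{-(1-\epsilon)\Omega^2}.
$$

Part (c) follows from $4\,\mathrm{TV}^2\le(1+\chi^2)^N-1$. ∎

### B.2 Lower Bounds in Theorems 3.3–3.5

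The two truncated losses $\min\{\|\hat x\mp\rho e_1\|,2\rho\}$ sum to at least $2\rho$. Their expectations under the respective priors thus sum to at least $2\rho(1-\mathrm{TV})$. Problems outside $\mathcal P_N$ contribute at most $2\rho\epsilon$ to each. Every algorithm therefore satisfies

$$
\sup_{\mathcal P_N}\mathbb E\|\hat x-x^*\|\ge\rho\,(1-\mathrm{TV}-2\epsilon).\tag{15}
$$

Note also that $NTa^2=L^2\sigma_2^{2s}\Omega^{-2s}\Lambda$ when $a=L\omega^{-s}$.

*Theorem 3.3.* Take $\psi=\cos$, $\epsilon=\frac18$, $a=L\omega^{-s}$ and $\Omega^2=C_1\log(e+\Lambda)$. For a large constant $C_1$, Lemma B.1 gives $\mathrm{TV}\le\frac14$. Then (15) yields $\mathcal R\ge c[T\log(e+\Lambda)]^{-s/2}$.

For the other term, take $g_i=\frac12\mu_g\|y\|^2$ and $f_i=\frac12\mu_f\|x\|^2\mp ax_1$, with $a=\sigma_1/(2\sqrt{NT})$. By Girsanov's theorem, the relative entropy between the two observation laws is $2NTa^2/\sigma_1^2=\frac12$. Pinsker's inequality gives $\mathrm{TV}\le\frac12$, so $\mathcal R\ge a/(2\mu_f)$. ∎

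*Theorem 3.4(ii).* Suppose that (5) holds for every sequence of problems, with uniformly bounded $\Sigma$. Then the distribution function of $\sqrt{NT}(\hat x_1-x_1^*)/\sqrt{\Sigma_{11}}$ converges to the standard Gaussian one, uniformly in its argument and over $\mathcal P_N$.

Pass to a subsequence with $\Lambda\ge\Lambda_0>0$. Apply Lemma B.1 with $\psi=\cos$, $\epsilon=\frac18$, a fixed $\Omega\ge3$, and

$$
a=\alpha/\sqrt{NT},\qquad\alpha=\min\{1,L\sigma_2^s\Omega^{-s}\sqrt{\Lambda_0}\}.
$$

By (a), (b) and the uniform convergence,

$$
\mathbb P_+(\hat x_1>0)\ge\tfrac12+c\alpha-o(1),\qquad\mathbb P_-(\hat x_1>0)\le\tfrac12+o(1).
$$

Here $c$ may depend on the bound on $\Sigma$, but not on $\Omega$. On the other hand, (c) gives $\mathrm{TV}\le C\alpha e^{-\Omega^2/4}$. These bounds are incompatible for large $\Omega$. ∎

*Theorem 3.5.* Consider the Euler spline

$$
\mathcal E(u)=\frac4\pi\sum_{j\ge0}(-1)^{j(s+1)}\frac{\cos((2j+1)u)}{(2j+1)^{s+1}} .
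$$

It satisfies $\mathcal E(0)=\mathcal K_s$. Up to sign, its $s$-th derivative is $\operatorname{sgn}\sin u$ for odd $s$ and $\operatorname{sgn}\cos u$ for even $s$. A Fejér mean $\psi$ of high order thus satisfies the hypotheses of Lemma B.1, with $\psi(0)\ge(1-\epsilon)\mathcal K_s$.

Take $a=L\omega^{-s}$ and $\Omega^2=\log\Lambda/(1-\epsilon)$. The exponent in (c) is $O(\Omega^{-2s})$, so $\mathrm{TV}\to0$. By (15),

$$
\liminf\ (T\log\Lambda)^{s/2}\,\mathcal R(N,T)\ge(1-2\epsilon)(1-\epsilon)^{2+s/2}\,\frac{\mathcal K_sL\sigma_2^s}{\mu_f}.
$$

Choose $\epsilon$ small in terms of $\delta$, and then $M$ as in Lemma B.1. ∎

### B.3 Proof of Proposition 3.6

Let $\omega$ be the least positive multiple of $4\pi$ with $\omega^2\ge32T\log N$. For a small absolute constant $\epsilon$, put

$$
\Psi(\theta)=(4+2\epsilon\omega^{-3}\cos\omega\theta)^{1/2},\qquad\delta=\epsilon/\omega .
$$

The required bounds on $\Psi$ hold. The inner solution $y_i=y_i^*(x)$ satisfies $2y_i=x+m_i+\epsilon\omega^{-2}\sin\omega y_i$, and implicit differentiation gives

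$$
\Phi'(x)=\frac1N\sum_i\frac{x-y_i}{2-\delta\cos\omega y_i}.
$$

Write $\bar m=N^{-1}\sum_im_i$. If $N^{-1}\sum_im_i^2\le5$, then, with an absolute implied constant,

$$
4\Phi'(x)=x-\bar m+\frac\delta{2N}\sum_i(x-m_i)\cos\frac{\omega(x+m_i)}2+O\Big(\frac{\delta(1+|x|)}\omega\Big).\tag{16}
$$

Under the prior indexed by $\pm$, let the $m_i$ be independent. Give $m_i$ a density proportional to $1\pm(-1)^i\cos(\omega m/2)$ with respect to $\mathcal N((-1)^i,1/T)$. The normalising constant is $1+O(N^{-4})$. Since $\omega/2\in2\pi\mathbb N$, the law of $m_i$ is symmetric about $(-1)^i$.

For large $N$, this law has variance at most $3/T$, bounded fourth moment, and $\mathbb E[m_i\cos(\omega m_i/2)]=\pm\frac12+O(N^{-4})$. Since $N$ is even, $\mathbb E\bar m=0$. By Chebyshev's inequality, the event

$$
\frac1N\sum_im_i^2\le5,\qquad|\bar m|\le\epsilon\delta,\qquad\Big|\frac1N\sum_im_i\cos\frac{\omega m_i}2\mp\frac12\Big|\le\epsilon
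$$

has probability tending to one as $N\to\infty$, uniformly in $T\ge1$.

On this event, (16) shows that stationary points exist and that each satisfies $|x|\le C\delta$. Thus $\omega|x|\le C\epsilon$, and a second use of (16) gives $x=\pm\delta/4+O(\epsilon\delta+\delta/\omega)$. For small $\epsilon$ and large $N$, every stationary point therefore satisfies $\pm x\ge\delta/8$.

The statistic $U_i=T^{-1}(z^i_{T,1}+\int_0^Tz_{t,1}^i\,\mathrm dt)$ is sufficient for $m_i$ and has law $\mathcal N(m_i,1/T)$. Under the unperturbed Gaussian prior, the posterior variance of $m_i$ is $1/(2T)$, so

$$
\big|\mathbb E[\cos(\omega m_i/2)\mid U_i]\big|\le e^{-\omega^2/(16T)}\le N^{-2}.
$$

The two laws of each trajectory are thus within $O(N^{-2})$ in total variation, and the two laws of all the data are within $O(N^{-1})$.

For one choice of sign, it follows that $\pm\hat x\le0$ with probability at least $\frac12-o(1)$. Hence some $(m_i)$ in the above event gives $\pm\hat x\le0$ with probability at least $\frac13$. In that case $\hat x$ is at distance at least $\delta/8\ge c(T\log N)^{-1/2}$ from every stationary point. ∎
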